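# Whether a Linear Causal Model Has a Closest-World Semantics Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern showed that every recursive causal model can be represented by a closeness ordering on possible worlds, while some models with feedback cannot. This raises the question of which models with feedback can. I show that, for linear structural equations over real-valued variables, the question is undecidable. This holds even for models with 191 variables and rational coefficients in which every intervention has a unique solution, and that solution is a globally stable equilibrium in continuous time. The closeness ordering may be taken to be either partial or total; it is not required to be continuous. It follows that the representable rational linear models are not recursively enumerable, so no effective list of sufficient conditions covers them all. The proof makes a sequence of interventions simulate a computation, and combines real and $p$-adic estimates to rule out cycles that depart from the simulation.

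## 1 Introduction

There are two standard ways of deciding what would have happened had things been different. In the approach of Stalnaker [1968] and Lewis [1973], we look at the closest possible worlds where the supposition holds. In that of Pearl [2000], we modify a system of structural equations and solve it. It is natural to hope that the second is a special case of the first, with the equations telling us which worlds are closest.

Galles and Pearl [1998] compared the two approaches axiomatically, and Halpern [2013] compared them at the level of models. He showed that the hope is justified for recursive models. He also gave a nonrecursive model in which every intervention has a unique solution, but no ordering makes all these solutions closest worlds. He suggested that there should nevertheless be an interesting class of nonrecursive models that fit Lewis's framework, and that these would be the ones arising in practice. Zhang [2013] gave necessary conditions, and Zhang, Lam, and De Clercq [2013] connected Halpern's example to cycles of counterfactual dependence. Fang and Zhang [2023] then characterized the representable models. For Stalnaker's semantics, they are the models with unique solutions and no such cycle.

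When the variables have finite ranges, a condition like this can be checked by exhaustive search. But the most familiar nonrecursive models are not finite. They are the systems of simultaneous linear equations used in econometrics [Strotz and Wold 1960]. For these, we would expect the condition to reduce to a property of the coefficient matrix, as unique solvability and stability do.

In this paper I show that it does not reduce to any property that can be checked. *No algorithm decides whether a linear causal model with rational coefficients has a closest-world semantics.* This remains true if the number of variables is fixed at 191 and every intervention leads to a unique, globally stable equilibrium. Every individual interventionist counterfactual in such a model can be evaluated by Gaussian elimination. What cannot be determined is whether these counterfactuals, taken together, come from a notion of closeness.

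A linear model fails to have a closeness ordering exactly when some sequence of interventions leads from a state back to itself, where each intervention holds some variables at their current values. Each intervention acts as a matrix, and many problems about matrix products are undecidable. I borrow the encoding of words by matrices from Paterson [1970], and the use of a rank-one matrix to restart a computation from Blondel and Tsitsiklis [2000]. In those results, however, we get to choose the matrices. Here a single coefficient matrix determines one projection for *every* set of variables, and these can be applied in *any* order. Most of the work goes into excluding unintended sequences.

Sequences of this kind are also studied in the theory of asynchronous iteration [Chazan and Miranker 1969], where Kozyakin [1990] showed that absolute stability has no semialgebraic criterion. That result concerns a different property, and does not rule out an algorithm.

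Section 2 reviews the two kinds of models. Section 3 reduces the problem to one about cycles and states the main theorem, which is proved in Section 4. Section 5 discusses its scope. The proofs of two estimates are in the appendix.

## 2 Linear causal models and counterfactual structures: a review

### 2.1 Causal models

A *linear causal model* $T$ has a finite set $\mathcal V$ of real-valued endogenous variables and, for each $X\in\mathcal V$, an equation

$$X=\sum_{Y\ne X}b_{XY}Y+u_X .$$

The numbers $u_X$ form the *context*. The model is *rational* if the coefficients $b_{XY}$ are. A *state* is a vector $x\in\mathbb R^{\mathcal V}$, and $\|x\|$ is the largest absolute value of an entry.

The intervention $\vec X=\vec x$ replaces the equations for the variables $\vec X$ by the constants $\vec x$. I consider only models in which every intervention, including the empty one, has a unique solution. This is the analogue of Halpern's class $\mathcal T_{\rm uniq}$. The formula $[\vec X=\vec x](Y=y)$ is true if $Y$ has value $y$ in that solution.

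Call $T$ *stable* if, under every intervention, the differential equations

$$\dot X=\sum_{Y\ne X}b_{XY}Y+u_X-X$$

for the remaining variables converge to the solution from every initial state.

Changing the context merely translates the state space. I therefore take all $u_X$ to be $0$, so that the actual state is $0$.

### 2.2 Counterfactual structures

Since I do not consider nested counterfactuals, only closeness to the actual world matters. A *counterfactual structure* thus consists of a set of worlds, an assignment of a state to each world, and a reflexive and transitive relation $\preceq$ in which the actual world is strictly closer than every other. Several worlds may have the same state.

There may be infinitely many worlds, so I use the general truth condition [Lewis 1973; Burgess 1981]. The counterfactual $\varphi\rightsquigarrow\psi$ is true if, for every $\varphi$-world $w$, there is a $\varphi$-world $w'\preceq w$ such that all $\varphi$-worlds $w''\preceq w'$ satisfy $\psi$. If one $\varphi$-world is strictly closer than all the others, this just says that $\psi$ holds there.

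A structure *captures* $T$ if it makes $(\vec X=\vec x)\rightsquigarrow(Y=y)$ true exactly when $T$ makes $[\vec X=\vec x](Y=y)$ true. Call $T$ *Lewisian* if some structure captures it.

## 3 Relating linear models to counterfactual structures

For a nonempty set $I\subseteq\mathcal V$ and a state $x$, let $P_Ix$ be the solution of the intervention that holds the variables outside $I$ at their values in $x$. I call $P_I$ the *step* that *releases* $I$. It is a linear map, and is rational if $T$ is. A *schedule* is a sequence of steps. A *loop* is a sequence of states $x_0,\ldots,x_n=x_0$, with $n\geq 1$, together with steps such that $x_{i+1}=P_{I_i}x_i\ne x_i$. Every step fixes $0$, so no loop contains $0$.

The following criterion is the standard revealed-preference argument [Richter 1966]. It is closely related to the Loop rule of Kraus, Lehmann, and Magidor [1990] and to Fang and Zhang's characterization.

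**Proposition 3.1.** *The following are equivalent:*

*(a) $T$ is Lewisian;*

*(b) there is a total order on states in which the solution of each intervention $\vec X=\vec x$ is the least state satisfying $\vec X=\vec x$;*

*(c) $T$ has no loop.*

**Proof:** Clearly (b) implies (a). If (c) holds, then the relation that puts $P_Ix$ before $x$ whenever they differ is acyclic. It therefore extends to a total order, which satisfies (b).

Suppose that a structure captures $T$ and that there is a loop. Let $\varphi_i$ say that the variables outside $I_i$ have their values in $x_i$. There are $\varphi_i$-worlds, since otherwise every counterfactual with antecedent $\varphi_i$ would be true. Call a $\varphi_i$-world *$i$-settled* if every $\varphi_i$-world at least as close has state $x_{i+1}$. Applying the truth condition once for each variable shows that every $\varphi_i$-world has an $i$-settled world at least as close.

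Choose a $0$-settled world $w_0$. Its state is $x_1$, so it satisfies $\varphi_1$, and there is a $1$-settled world $w_1\preceq w_0$. Continuing, we reach a world $w_{n-1}\preceq w_0$ with state $x_n=x_0$. This is a $\varphi_0$-world, so its state is also $x_1$, a contradiction. ∎

**Example 3.2.** Let the equations be $X=aY$ and $Y=bX$, where $ab\ne1$. A loop must release $X$ and $Y$ alternately, and each pair of steps multiplies the state by $ab$. So the model is Lewisian iff $ab\ne-1$. For $X=Y$ and $Y=-X$, a loop is

$$(1,1),\ (1,-1),\ (-1,-1),\ (-1,1),\ (1,1).$$

This model is stable but not Lewisian. The model $X=2Y$, $Y=2X$ is Lewisian but not stable. ∎

Call a loop *normal* if every variable that it never releases has value $0$.

**Lemma 3.3.** *If $T$ has a loop, then it has a normal loop. If $T$ is rational, the states of this loop can be taken to be rational.*

**Proof:** If $T$ is rational, the fixed space of $P_{I_{n-1}}\cdots P_{I_0}$ has a rational basis. Some basis vector is moved by $P_{I_0}$. Start there, and delete the steps that have no effect.

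To make a loop normal, let $U=\bigcup_i I_i$. The state $P_Ux_0$ is fixed by every step of the loop and agrees with every $x_i$ outside $U$. Subtract it from each $x_i$. ∎

This gives some simple sufficient conditions. The second shows that arithmetic is relevant to the problem.

**Proposition 3.4.** *$T$ is Lewisian if $\sum_Y|b_{XY}|<1$ for every $X$, or if $T$ is rational and some prime $p$ divides the numerator of every coefficient in lowest terms. Moreover, the coefficient matrices of the non-Lewisian models on $\mathcal V$ form a set of measure zero.*

**Proof:** Take an entry of largest absolute value among the states of a normal loop. It was produced by some step, after which the equation for that variable held. Under the first condition, the equation makes it smaller than another entry, which is impossible. Under the second, use a rational loop and the $p$-adic absolute value.

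Finally, a schedule has a normal loop only if its product, restricted to states that vanish outside $U$, has eigenvalue $1$. This says that a certain rational function of the coefficients vanishes. The function is not identically zero, because the restricted product is $0$ when all coefficients are $0$. There are only countably many schedules. ∎

The main theorem says that the exceptional models cannot be identified.

**Theorem 3.5.** *It is undecidable whether a rational linear causal model is Lewisian. This holds even for stable models with 191 variables in which every intervention has a unique solution.*

**Corollary 3.6.** *Among the models in Theorem 3.5, the Lewisian ones are not recursively enumerable. Moreover, for every computable function $G$, there is a non-Lewisian model $T$ among them such that, for any $G(|T|)$ interventions, some total order makes all their solutions closest worlds. Here $|T|$ is the length of the description of $T$.*

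**Proof:** Whether a given schedule has a loop can be decided by linear algebra, so the non-Lewisian models can be recognized by searching through schedules. The first claim follows. If no total order works for a given set of interventions, then the proof of Proposition 3.1 yields a loop using only those interventions. A shortest such loop uses each at most once. A computable bound on their number would therefore give a decision procedure. ∎

## 4 Proof of the main theorem

The model is a perturbation of $X=Y$, $Y=-X$, with each variable replaced by a layer of variables. The layers pass an oscillating signal back and forth, and small differences within a layer carry the data of a computation. Unless the layers are released completely and alternately, the signal loses a fixed fraction of its size.

When they are released in this way, the signal grows slightly, but also becomes more divisible by certain primes. Only one step can undo the divisibility, and that step restarts the computation. I define a potential that weighs size against divisibility, and show that only correct computations preserve it. The use of $p$-adic absolute values alongside the real one to study matrix products goes back at least to Tits [1972].

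### 4.1 The problem to be encoded

An instance of *Post's correspondence problem* with five pairs consists of words $u_j,v_j$ over the alphabet $\{1,2\}$, for $j=1,\ldots,5$. A solution is a nonempty sequence of indices for which the corresponding $u$'s and $v$'s have the same concatenation. It is undecidable whether an instance has a solution [Neary 2015].

Given $J=j_1\cdots j_n$ with $n\ge1$, let $a$ and $b$ be the numbers with ternary expansions $u_{j_2}\cdots u_{j_n}$ and $v_{j_2}\cdots v_{j_n}$. Put $f(J)=(a-b)^2$. Then $f(J)\geq0$, with equality iff $n=1$ or $j_2\cdots j_n$ is a solution.

Appending an index changes $a$ and $b$ affinely, and so changes $(1,a,b,a^2,ab,b^2)$ linearly. Add a seventh coordinate, with basis vector $h$, and let every index send $h$ to the vector for $a=b=0$. This gives $7\times7$ integer matrices $A_j$ and a linear form $\ell_0$ with

$$f(J)=\ell_0A_{j_n}\cdots A_{j_1}h .$$

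The model needs to delay the data, so I use two copies of this space. On $\mathbb Q^{14}=\mathbb Q^7\oplus\mathbb Q^7$, define

$$\hat A_j(z',z'')=(A_jz'',0),\quad D(z',z'')=(0,-z'),\quad \ell(z',z'')=\ell_0z',\quad \hat h=(0,h).$$

### 4.2 The model

Let $\mathcal K=\{1,\ldots,5\}\times\{1,\ldots,16\}$. *Row $j$* consists of the pairs $(j,i)$. A *transversal* is a subset of $\mathcal K$ with one element from each row. Note that a subset of $\mathcal K$ meets every transversal iff it contains a row.

Choose distinct primes $p_\tau>10^4$, one for each transversal $\tau$. For a rational number $a$, let $\nu_\tau(a)$ be the exponent of $p_\tau$ in $a$, with $\nu_\tau(0)=\infty$. For a vector, take the minimum over its entries.

**Parameters.** Fix a sufficiently small rational $\varepsilon>0$. All constants in $O(\cdot)$ are independent of the instance and of the schedule, so one $\varepsilon$ works throughout. By weak approximation, every open interval contains a rational satisfying prescribed congruences modulo powers of finitely many distinct primes. We can therefore choose rationals $\alpha$, $c$, and $c_k$ for $k\in\mathcal K$ such that:

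- $1+\varepsilon<\alpha<1+2\varepsilon$, and $\nu_\tau(\alpha)=1$ for all $\tau$;
- $c_k=\varepsilon^2+O(\varepsilon^3)$;
- modulo $p_\tau$, we have $c_k\equiv1$ if $k\in\tau$ and $c_k\equiv0$ otherwise;
- the $c_k$ in each row sum to $c$.

(Choose $c$ near $16\varepsilon^2$ and congruent to $1$ modulo each $p_\tau$, then choose 15 entries in each row, and subtract to get the last.) Put

$$g=c/160,\qquad \beta=\alpha-g(1+\alpha),\qquad r=\alpha\beta^2 .$$

Then $r>1+\varepsilon$, $\nu_\tau(\beta)=0$, and $\nu_\tau(r)=1$. Let $C$ be the least integer with $r^C\ge61$, and put

$$\kappa=\frac1{\beta r^C},\qquad \mu=\frac{\kappa(1+\alpha)}{1+\kappa},\qquad \mu'=\frac{\alpha-\mu}{30},\qquad c_*=\frac{\alpha g}{\mu'} .$$

Thus $\kappa=1/61+O(\varepsilon)$, both $\mu$ and $\mu'$ are $1/31+O(\varepsilon)$, and $c_*=O(\varepsilon^2)$. Since $\nu_\tau(\kappa)=-C$, we have $\mu\equiv1$, $\mu'\equiv-1/30$, and $c_*\equiv0$ modulo each $p_\tau$.

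For each $j$, let $L_j$ be a rational $16\times14$ matrix whose columns are independent and orthogonal to both $(1,\ldots,1)$ and $(c_{(j,1)},\ldots,c_{(j,16)})$. Let $L_j^+=(L_j^{\top}L_j)^{-1}L_j^{\top}$. This is a left inverse of $L_j$ that sends constant vectors to $0$. One more parameter, $\eta$, is chosen below.

**Variables and equations.** The *upper layer* has the 160 variables $S_k,R_k$, for $k\in\mathcal K$. The *lower layer* has the 31 variables $W,S_*,R_*$, and $Y_i^+,Y_i^-$ for $i=1,\ldots,14$.

Define the following linear functions of the lower layer, where $z$ and $\zeta$ have 14 components:

$$z_i=\tfrac12(Y_i^+-Y_i^-),\qquad \tilde W=W+\eta\ell z,\qquad \zeta=z+(\tilde W-S_*)\hat h,$$

$$\sigma=\mu\tilde W+\mu'\Big(S_*+R_*+\sum_i(Y_i^++Y_i^-)\Big),\qquad s_{(j,i)}=\sigma+\eta(L_j\zeta)_i .$$

For the upper layer, let $\xi$ be the mean of all its variables, and $\bar S$ the mean of the $S_k$. Put $\rho_k=(R_k-\bar S)/c_k$ and

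$$\omega=\eta DL_1^+\vec S_1+\eta\sum_j\hat A_jL_j^+\vec\rho_j,$$

where $\vec S_j$ and $\vec\rho_j$ list the entries in row $j$. The equations of $T$ are

$$\begin{aligned}
S_k&=s_k, & R_k&=\sigma+c_k(S_k-s_k),\\
S_*&=-\xi, & R_*&=-\xi+c_*(S_*+\xi),\\
Y_i^\pm&=-\xi\pm\omega_i,\qquad & W&=-\xi-\eta\ell\omega .
\end{aligned}$$

Choose a rational $\eta>0$ such that all entries of $\eta L_j$ and $\eta\ell$, and all coefficients of $\omega$, have absolute value at most $\varepsilon^3$ and have $\nu_\tau\geq2$ for every $\tau$. The model $T$ is computable from the instance.

Up to an error of $O(\varepsilon)$ in the coefficients, each upper variable equals the mean of the lower layer, and each lower variable equals minus the mean of the upper layer. The only dependencies within a layer are those of $R_k$ on $S_k$ and of $R_*$ on $S_*$.

Call the step that releases every variable except $W$ the *reset*.

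**Lemma 4.1.** *(a) Every intervention in $T$ has a unique solution, and $T$ is stable.*

*(b) If $P_I$ is not the reset, then $\nu_\tau(P_Ix)\ge\nu_\tau(x)$ for all rational $x$ and all $\tau$.*

**Proof:** Let $B$ be the coefficient matrix. Use the inner product that gives weight $1/160$ to upper variables and $1/31$ to lower ones. The unperturbed matrix is skew-symmetric for this inner product, so $\langle x,Bx-x\rangle\le-\frac12\langle x,x\rangle$. Applied to vectors that vanish outside $I$, this shows that the homogeneous equations for $I$ have only the zero solution. It also shows that the distance to the solution decays exponentially under the dynamics. This proves (a).

For (b), all coefficients have $\nu_\tau\ge0$. By Cramer's rule, it suffices to show that the homogeneous equations for $I$ have only the zero solution modulo $p_\tau$. Modulo $p_\tau$, the equations say that $S_k=\sigma$, that $R_k=S_k$ for $k\in\tau$, that $R_k=\sigma$ for $k\notin\tau$, and that each lower variable is $-\xi$. If the variables outside $I$ are $0$, we get

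$$\xi=\frac a{160}\,\sigma,\qquad \sigma=-\frac b{30}\,\xi$$

for integers $0\le a\le160$ and $-30\le b\le30$. Here $a=160$ only if $I$ contains the upper layer, and $b=-30$ only if $W$ is the one lower variable outside $I$. So unless $P_I$ is the reset, $0<4800+ab<p_\tau$. This forces $\sigma=\xi=0$, and then all variables vanish. ∎

### 4.3 The intended computation

Call a step *upper* or *lower* if it releases only variables in that layer, and *mixed* otherwise. Divide a schedule without resets into *runs*. A run is a maximal sequence of consecutive upper steps, a maximal sequence of consecutive lower steps, or a single mixed step. An upper or lower run is *complete* if it releases every variable in its layer. All other runs are *defective*. A *sweep* is a complete upper run followed by a complete lower run.

Consider consecutive sweeps. Let $\sigma_t,\zeta_t$ be the values of $\sigma,\zeta$ at the start of sweep $t$, and let $\xi_t$ be the value of $\xi$ after its upper run. Let $K_t$ consist of those $k$ for which the last release of $R_k$ in sweep $t$ strictly precedes the first release of $S_k$. For these $k$, the variable $R_k$ reads the old value of $S_k$. Let $e_t=1$ if the same happens for $R_*$ and $S_*$, and $e_t=0$ otherwise. Every choice of $K_t$ and $e_t$ is realized by some sweep.

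After the upper run of a sweep $t$ that follows another sweep, $\rho_k=0$ for $k\notin K_t$, and

$$\rho_{(j,i)}=\sigma_{t-1}-\sigma_t+\eta\big(L_j(\zeta_{t-1}-\zeta_t)\big)_i\qquad\text{for }(j,i)\in K_t. \tag{1}$$

Substituting into the equations gives

$$\xi_t=\sigma_t+\tfrac1{160}\sum_{k\in K_t}c_k\rho_k, \tag{2}$$

$$\sigma_{t+1}=-\alpha\big(\xi_t+ge_t(\xi_{t-1}-\xi_t)\big), \tag{3}$$

$$\zeta_{t+1}=\omega=\eta^2D\zeta_t+\eta\sum_j\hat A_jL_j^+\vec\rho_j . \tag{4}$$

At the end of the sweep, $W=-\xi_t-\eta\ell\zeta_{t+1}$. If $K_t$ is row $j$, then by the choice of $L_j$, equations (2) and (4) become

$$\xi_t=\s\sigma_t+g(\sigma_{t-1}-\sigma_t),\qquad \zeta_{t+1}=\eta^2D\zeta_t+\eta^2\hat A_j(\zeta_{t-1}-\zeta_t).$$

Call sweeps $t,t+1,t+2$ a *proper triple* for $j$ if

$$(K_t,K_{t+1},K_{t+2})=(\emptyset,\text{row }j,\emptyset),\qquad (e_t,e_{t+1},e_{t+2})=(0,0,1).$$

Whatever happened in earlier sweeps, a proper triple gives

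$$\xi_{t+1}=-\beta\sigma_t,\qquad \sigma_{t+3}=-r\sigma_t . \tag{5}$$

If also $\zeta_t=(0,y)$, then $\zeta_{t+1}=0$, $\zeta_{t+2}=\eta^2(A_jy,0)$, and $\zeta_{t+3}=-\eta^4(0,A_jy)$.

Let $q$ be the state in which $W=1$, the other lower variables are $-\kappa$, $R_k=\kappa$, and $S_{(j,i)}=\kappa+\eta(1+\kappa)(L_j\hat h)_i$. In this state, $\sigma=\xi=\kappa$, $\zeta=(1+\kappa)\hat h$, and $\omega=0$. Hence every equation holds except the one for $W$. The reset therefore sends any state with $W=a$ to $aq$.

A complete lower run takes $q$ to the state $q'$ that differs from it only in having $W=-\kappa$. I treat $q'$ as the end of a sweep numbered $0$, with $\sigma_0=\xi_0=\kappa$, $\zeta_0=(1+\kappa)\hat h$, $K_0=\emptyset$, and $e_0=0$. Equations (1)–(4) then hold for all $t\geq0$.

A *block* is a schedule without resets, applied to $q$, that begins with a complete lower run and ends with either a complete lower run or a mixed step releasing $W$. Its *gain* is the final value of $W$. A block with gain $F$, followed by a reset, takes $q$ to $Fq$.

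Call sweeps $0,\ldots,N$ *proper* for $J=j_1\cdots j_n$ if $N=3n-2$, they begin with proper triples for $j_1,\ldots,j_{n-1}$, and they end with $K_{N-1}=\emptyset$, $e_{N-1}=0$, and $K_N=\text{row }j_n$. The calculation above shows that a block that is proper for $J$ has gain

$$F=(-1)^{n-1}\Big(r^{\,n-1-C}-(1+\kappa)\,\eta^{4n-1}f(J)\Big). \tag{6}$$

**Proposition 4.2.** *If the instance has a solution, then $T$ has a loop.*

**Proof:** Repeating a solution gives another, so there is a $J$ with $f(J)=0$ and length $n>C+1$. Its block has gain $\pm r^{n-1-C}$. A proper block for a sequence of length $1$ has gain $r^{-C}$. Use the first block $2C$ times and the second $2(n-1-C)$ times, resetting after each. This takes $q$ back to $q$ by way of $q'\ne q$. Deleting the steps that have no effect leaves a loop. ∎

### 4.4 Excluding other loops

For a nonzero rational number or vector, let $\bar\nu$ be the mean of $\nu_\tau$ over all transversals. Define

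$$\chi(a)=|a|\,r^{-\bar\nu(a)},\qquad \Phi(x)=\|x\|\,r^{-\bar\nu(x)},$$

with value $0$ at $0$. The function $\chi$ is multiplicative, and $\chi(r)=1$. If $a$ is an entry of $x$, then $\chi(a)\le\Phi(x)$. Also, $\Phi(q')=1+O(\varepsilon)$.

The next two lemmas are proved in the appendix. Say that a run *writes* the final values of the variables that it releases, and let $\delta=160^{-4}$.

**Lemma 4.3.** *Every run multiplies the norm by at most $1+O(\varepsilon)$. Suppose that a defective run follows another run and starts in state $x$. Then the following write only values of absolute value at most $(1-\delta)\|x\|$:*

- *the defective run itself, if it is mixed;*
- *the next run;*
- *the run after that, if the next run is complete.*

**Lemma 4.4.** *(a) A sequence of complete runs, of any length, applied to a rational state multiplies $\Phi$ by at most $1+O(\varepsilon)$. Along an infinite such sequence, every $\nu_\tau$ tends to infinity.*

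*(b) If all runs in a block are complete, then its gain $F$ satisfies $\chi(F)\le1$. Equality holds only if the block is proper for some $J$ with $f(J)=0$.*

**Proposition 4.5.** *If $T$ has a loop, then the instance has a solution.*

**Proof:** I first combine the lemmas. Consider a schedule without resets whose first run is complete. An *episode* begins with a defective run and ends as soon as two consecutive runs have been complete. The schedule consists of episodes separated by possibly empty sequences of complete runs. The last episode may be unfinished.

Suppose that an episode starts in state $x$. After its first run, the norm is at most $(1+O(\varepsilon))\|x\|$. Lemma 4.3 applies to each later run of the episode. By induction, the largest norm reached at the end of a run never exceeds this bound, and all these later runs write values of size at most $(1-\delta+O(\varepsilon))\|x\|$. If the episode finishes, its last two runs overwrite every variable. By Lemmas 4.1(b) and 4.4(a),

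> (∗) a sequence of complete runs followed by a finished episode multiplies $\Phi$ by at most $1-\delta/2$.

It follows that a block containing a defective run has $\chi(F)<1$. If its last episode finishes, this follows from (∗), Lemma 4.4(a), and $\Phi(q')=1+O(\varepsilon)$. Otherwise, that episode starts in a state $x$ with $\Phi(x)\le1+O(\varepsilon)$. The final value of $W$ is written either by a mixed step or by a run other than the first of the episode. Thus $\chi(F)\le(1-\delta+O(\varepsilon))\Phi(x)<1$.

Now take a normal rational loop, and repeat it forever. I claim that it contains a reset. Suppose not.

If it releases variables in only one layer, then the other layer is $0$. Every value produced is then $O(\varepsilon)$ times the largest value in the loop, which is impossible. So the repeated schedule has infinitely many runs. They cannot all be complete, since then $\nu_\tau$ would tend to infinity. If no two consecutive runs are complete, then Lemma 4.3 applies to every sufficiently late run. Since the loop is normal, the largest norm at the end of a run is then at most $1-\delta$ times itself. In the remaining case, there are infinitely many finished episodes, so $\Phi$ tends to $0$ by (∗). Both conclusions are impossible for a periodic sequence of nonzero states. This proves the claim.

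Cut the loop at its resets. After scaling, each piece is a nonempty schedule starting at $q$, and the final values of $W$ in the pieces have product $1$.

Each of these values is the gain of a block. To see this, note that the first step of a piece must release $W$, since all other equations hold at $q$. It therefore has the same effect on $q'$ as on $q$, so we can insert a step releasing the lower layer before it. Next, delete all steps after the last release of $W$. If the last remaining step is lower, append a step releasing the whole lower layer. None of this changes the final value of $W$.

All these gains satisfy $\chi(F)\le1$, and their product is $1$. Hence all satisfy $\chi(F)=1$. By Lemma 4.4(b), each block is proper for some $J$ with $f(J)=0$. If every such $J$ had length $1$, then by (6) every gain would be $r^{-C}<1$. So some $J$ is longer, and it provides a solution. ∎

By Propositions 3.1, 4.2, and 4.5, $T$ is Lewisian iff the instance has no solution. Together with Lemma 4.1(a), this proves Theorem 3.5.

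## 5 Discussion

For linear models with unique solutions, the class that can be captured in Lewis's framework has a simple description: it consists of the models without loops. I have shown that no description of it can be effective. Nor does the class coincide with the well-behaved models. Example 3.2 shows that stability is neither necessary nor sufficient, and Theorem 3.5 shows that adding decidable conditions to stability cannot produce an exact criterion.

Halpern traced the gap in the Galles–Pearl argument to an axiom with disjunctive antecedents. It has consequences that involve no disjunction, and his counterexample violates one that mentions three interventions. Corollary 3.6 shows how far this phenomenon goes. Even with a fixed number of linear equations, the number of interventions needed to expose a violation has no computable bound.

Two features of the problem should be kept in mind. First, it concerns exact coefficients. By Proposition 3.4, almost every linear model has a closeness ordering. Second, as in Lewis's framework, closeness need not respect the geometry of the state space. Requiring it to come from a continuous distance would define a different class, about which the theorem says nothing.

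I have made no attempt to minimize the number of variables. The problem is easy with two and undecidable with 191. I do not know whether it is decidable with three.

## Appendix: proofs of the estimates

### A.1 Proof of Lemma 4.3

An upper run starting in state $x$ writes the mean of the lower layer, up to an error of $O(\varepsilon)\|x\|$. This holds however long the run is, because dependencies within a layer have depth one. A lower run similarly writes minus the mean of the upper layer. This gives the norm bound for these runs.

I repeatedly use the following observation. If the entries in a layer are at most $1+O(\varepsilon)$ and their mean exceeds $1-\theta$, then each exceeds $1-160\theta-O(\varepsilon)$.

Consider a defective run in one layer, starting in a state $x$ with $\|x\|=1$. Let $a$ be the mean of this layer in $x$, and $b$ the mean of the other layer. The run writes $sb+O(\varepsilon)$, where $s=\pm1$ depends on the layer. Because of the preceding run, some variable in the other layer satisfies its equation in $x$, and so has value $-sa+O(\varepsilon)$.

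I claim that, after the run, the mean of its layer has absolute value at most $1-2\delta$. Suppose otherwise. Replacing $x$ by $-x$ if necessary, assume that the mean is positive. By the observation, the entries that the run did not release are positive, and $sb>1-320\delta-O(\varepsilon)$. Applying the observation to $s$ times the other layer gives

$$-a>1-2\cdot160^2\delta-O(\varepsilon).$$

A third application shows that every entry of the run's layer in $x$ is less than $-1+2\cdot160^3\delta+O(\varepsilon)$, which is negative. This is a contradiction, since some entry was not released.

After a mixed step, some equation in each layer holds in the resulting state $x'$. If $x'\neq0$, scale it to have norm $1$. The first two applications of the observation now show that a layer mean $a>1-2\delta$ would satisfy $-a>0$. So both means have absolute value at most $(1-2\delta)\|x'\|$. The values written are therefore at most $(1-2\delta+O(\varepsilon))\|x'\|$ in size. In particular, the norm of $x'$ is attained at an unreleased variable, so a mixed step does not increase the norm.

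This proves the bounds for mixed runs. An upper or lower run that follows a defective run reads a mean that we have just bounded, so it writes values of size at most $(1-2\delta+O(\varepsilon))\|x\|$. If it is complete, these values fill its layer, and the next run satisfies a bound of the same form. For small $\varepsilon$, these bounds are at most $(1-\delta)\|x\|$. ∎

### A.2 Proof of Lemma 4.4

Consider sweeps $0,\ldots,N$ that either form a block or are preceded by a sweep numbered $-1$.

**Divisibility.** For each transversal $\tau$, form a directed graph whose vertices are the symbols $\sigma_t$ and $\xi_t$, for $t\ge0$. Sweep $t$ contributes the following edges, where the long edges require $t\ge1$.

| Weight | Short edge | Long edge |
|---|---|---|
| 0 | $\sigma_t\to\xi_t$ | $\sigma_{t-1}\to\xi_t$, if $K_t$ meets $\tau$ |
| 1 | $\xi_t\to\sigma_{t+1}$ | $\xi_{t-1}\to\sigma_{t+1}$, if $e_t=1$ |

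Let $d(\cdot)$ be the least weight of a path from $\sigma_0$, and put $n_\tau=d(\xi_N)$. The short edges give $d(\xi_t)\le d(\sigma_t)$ and $d(\sigma_{t+1})\le d(\xi_t)+1$.

Scale the initial state, which is $q'$ in the case of a block, so that its $\nu_\tau$ is $0$. All quantities with index $-1$ or $0$ then have $\nu_\tau\ge0$. By induction,

$$\nu_\tau(\sigma_t)\ge d(\sigma_t),\qquad \nu_\tau(\zeta_t)\ge d(\sigma_t),\qquad \nu_\tau(\xi_t)\ge d(\xi_t).$$

Indeed, in (2), a term $c_k\sigma_{t-1}$ corresponds to a long edge if $k\in\tau$, and has a factor $p_\tau$ otherwise. The terms involving $\zeta$ have a factor $p_\tau^2$. In (3), every term corresponds to an edge and has the factor $\alpha$. In (4), $\omega$ has coefficients divisible by $p_\tau^2$, and is applied to values with $\nu_\tau$ at least $\min(d(\sigma_{t-1}),d(\sigma_t))$, where $d(\sigma_{-1})$ is read as $0$.

Substituting these bounds into the equations gives the following.

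> (†) At the end of sweep $N$, $\nu_\tau$ of the state exceeds that of the initial state by at least $n_\tau-1$, and $\nu_\tau(W)$ exceeds it by at least $n_\tau$.

For each $\tau$, fix a least-weight path from $\sigma_0$ to $\xi_N$, and let $m_\tau$ be its number of short edges. The path has $n_\tau$ edges of weight 1 and $n_\tau+1$ of weight 0. Adding up the changes in index gives

$$n_\tau=(N-1+m_\tau)/3. \tag{7}$$

This already proves the second claim of (a). Let $\bar n$ be the mean of the $n_\tau$, and let $m=\sum_\tau m_\tau$.

**Size.** Call a nonzero state $x$ *balanced* if the mean $b$ of its lower layer satisfies $|b|\ge\|x\|/31$. A sweep from such a state leaves every upper variable at $b(1+O(\varepsilon))$ and every lower variable at $-b(1+O(\varepsilon))$. The new state is again balanced, so this estimate holds at every sweep with the same constants. The state $q'$ already has this form.

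Assume for now that the initial state is balanced. Then $\rho_k=-2\sigma_t(1+O(\varepsilon))$ for $k\in K_t$. Put $\gamma=\varepsilon^2/80$. Equations (2) and (3) give

$$\Big|\frac{\xi_t}{\sigma_t}\Big|=1-\gamma|K_t|+O(\varepsilon^3),\qquad \Big|\frac{\sigma_{t+1}}{\xi_t}\Big|=\alpha\big(1-16\gamma e_t+O(\varepsilon^3)\big). \tag{8}$$

Call $|K_t|+16e_t$ the *cost* of sweep $t$. Note that

$$\beta=\alpha\big(1-16\gamma+O(\varepsilon^3)\big),\qquad r=\alpha^3\big(1-32\gamma+O(\varepsilon^3)\big). \tag{9}$$

If the sweeps are proper, then $m=0$, and (5) gives $|\xi_N/\sigma_0|=\beta r^{\bar n}$. I claim that otherwise

$$|\xi_N/\sigma_0|\le(1-\gamma/2)\,\beta r^{\bar n}. \tag{10}$$

Choose one of the fixed paths as a reference. Divide the sweeps into intervals, starting a new interval at each $t$ for which this path visits $\sigma_t$. Each interval has at most three sweeps. Call an interval other than the last *regular* if none of the fixed paths uses a short edge from its sweeps. At most $m+1$ intervals are not regular.

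A regular interval has three sweeps $t,t+1,t+2$, in which the reference path goes $\sigma_t\to\xi_{t+1}\to\sigma_{t+3}$. Every path uses an edge of each weight from these sweeps. This is because successive edges of the same weight on a path are at most three sweeps apart, the first comes by sweep $2$, and the last comes no earlier than sweep $N-2$. These edges are all long. So $K_t\cup K_{t+1}\cup K_{t+2}$ meets every transversal, and hence contains a row. Also $e_{t+2}=1$. The cost of the interval is therefore at least 32.

If the cost is exactly 32, then $e_t=e_{t+1}=0$. Every path must then use $\xi_{t+1}\to\sigma_{t+3}$, preceded by the long edge $\sigma_t\to\xi_{t+1}$. Thus $K_{t+1}$ itself contains a row, and the interval is a proper triple. By (5), it multiplies $|\sigma|$ by exactly $r$. If the cost is greater, then by (8) and (9) it multiplies $|\sigma|$ by at most $(1-\gamma/2)r$.

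Suppose that $m\ge1$. Each sweep outside the regular intervals multiplies $|\sigma|$ by $r^{1/3}\exp(O(\varepsilon^2))$, and $|\xi_N/\sigma_N|=\exp(O(\varepsilon^2))$. Hence

$$|\xi_N/\sigma_0|\le r^{N/3}\exp(O(m\varepsilon^2)).$$

On the other hand, (7) and (9) give

$$\beta r^{\bar n}=r^{N/3}\,r^{m/(3\cdot16^5)}\exp(O(\varepsilon^2)).$$

Since $r>1+\varepsilon$, (10) follows for small $\varepsilon$, uniformly in $m$.

Suppose that $m=0$. Then every interval but the last is regular, and every path ends with $\sigma_{N-1}\to\xi_N$. So $K_N$ contains a row, and

$$|K_{N-1}|+16e_{N-1}+|K_N|\ge16 .$$

If equality holds, the last two sweeps have the proper form, and $|\xi_N/\sigma_{N-1}|=\beta$. Otherwise, this ratio is at most $(1-\gamma/2)\beta$. Multiplying over the intervals proves (10).

**Proof of (a).** A bounded number of runs multiplies $\Phi$ by at most $1+O(\varepsilon)$. After discarding at most one run at each end, we may therefore assume that the runs form sweeps $-1,\ldots,N$. Their product is a linear map, whose norm is attained at a vector with entries $\pm1$. Every such vector is balanced, because the lower layer has an odd number of variables.

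For such a vector, $|\sigma_0|\le1+O(\varepsilon)$, and the final state has norm $|\xi_N|(1+O(\varepsilon))$. So the map has norm at most $(1+O(\varepsilon))r^{\bar n}$. The number $\bar n$ depends only on the schedule. By (†), the map increases $\bar\nu$ of every rational state by at least $\bar n-1$. Since $r=1+O(\varepsilon)$, this proves (a).

**Proof of (b).** Since $\nu_\tau(q')=-C$, (†) gives $\chi(F)\le|F|\,r^{C-\bar n}$. Also $F=-\xi_N(1+O(\varepsilon^3))$ and $\beta\sigma_0=r^{-C}$. If the block is not proper, then (10) gives

$$\chi(F)\le(1-\gamma/2)(1+O(\varepsilon^3))<1 .$$

If it is proper for a sequence $J$ of length $n$, then $\bar n=n-1$. The expression in large parentheses in (6) is positive, because $F$ has the sign of $-\xi_N$. Hence $|F|\le r^{n-1-C}$, with strict inequality if $f(J)>0$. This proves (b). ∎
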